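\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\CC}{\textnormal{C}}
\newcommand{\dH}{d^\textnormal{H}}
\newcommand{\qmin}{q_{\min}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Alphabet Thresholds for the Singleton Bound in a Family of Networks with Restricted Adversaries}}
\author{Claude}
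\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hojny, K\i l\i\c{c}, Kurz and Ravagnani introduced the simple 2-level networks $\fS_{a,b,s}=([a,b+s],[a,s])$, in which an adversary may corrupt one edge leaving the source. For $a\ge2$, they showed that the Generalized Network Singleton Bound is attained over fields with at least $a+s-1$ elements. We determine how far the alphabet can be reduced. For fixed $a\ge2$ and $b\ge1$, and $s\to\infty$, the smallest alphabet over which the bound is attained has size $\Theta(s\sqrt{\log\log s/\log s})$ if $b=1$, size $\Theta(s^{2/3})$ if $b=2$, and size $\Theta(s^{1/(b-1)})$ if $b\ge3$. Here alphabets are arbitrary finite sets. For $a=2$, every alphabet that exceeds the threshold by a suitable constant factor works. In particular, a single extra edge entering one node allows the length of single-error-correcting MDS codes to be exceeded by an unbounded factor with no loss in rate. No improvement is possible with linear network codes.
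\end{abstract}

\section{Introduction}

In network coding~\cite{ACLY}, the intermediate nodes of a network may process the symbols they receive. This is especially useful when errors are confined to a known subset of the edges, since a node can then detect or partly correct an error before the evidence is lost. The Generalized Network Singleton Bound~\cite{RK} limits the one-shot capacity in this setting. It is not always attained~\cite{BR}, and achieving capacity may require \textit{network decoding}~\cite{BKR}. Error detection at intermediate nodes was used earlier for links of unequal capacities~\cite{KHEA}.

The size of the alphabet is a basic resource in these problems. For linear network error correction it is studied in~\cite{PR,GY}, among others. For restricted adversaries, Kurz~\cite{Kurz} treated Family~B of~\cite{BKR} over small alphabets. Hojny, K\i l\i\c{c}, Kurz and Ravagnani~\cite{HKKR} then embedded Family~B in a larger family $\fS_{a,b,s}$. These networks have two intermediate nodes. The first has $a$ incoming and $a$ outgoing edges, the second has $s+b$ incoming and $s$ outgoing edges, and one edge leaving the source may be corrupted. For $a\ge2$ the Singleton Bound is $a+s-2$. By \cite[Proposition~4.3]{HKKR}, it is attained by forwarding an MDS code over any field of size $q\ge a+s-1$. Apart from a few small networks, the case of smaller alphabets is left open there.

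This paper determines, up to a constant factor, how small the alphabet can be. Let $\qmin(a,b,s)$ be the least size of an alphabet over which the bound is attained. For fixed $a\ge2$ and $b\ge1$, and $s\to\infty$, we prove in Theorem~\ref{thm:main} that
\[
\qmin(a,b,s)=
\begin{cases}
\Theta\big(s\sqrt{\log\log s/\log s}\,\big) & \text{if } b=1,\\
\Theta\big(s^{2/3}\big) & \text{if } b=2,\\
\Theta\big(s^{1/(b-1)}\big) & \text{if } b\ge3.
\end{cases}
\]
The lower bounds hold for all alphabets and all codes. To our knowledge, the only lower bound available before was $\Omega(s^{1/(b+1)})$, from sphere packing. The constructions work over every large enough alphabet when $a=2$. When $a\ge3$ they use suitably chosen alphabet sizes, which for $b=1$ are not prime powers.

For $b\ge3$ the upper bound is the obvious one, in which the second node decodes a Hamming code, and what is new is its optimality. For $b\le2$, neither forwarding nor complete decoding at that node works when $q\le s$, so the constructions are new as well. For $b=2$, the node corrects one half of each symbol and the terminal corrects the other half. For $b=1$, the node only locates the error within a short block, and it reports this without giving up a single codeword.

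Section~\ref{sec:model} fixes the model and shows that the condition of~\cite{HKKR} is sharp for linear network codes. Section~\ref{sec:converse} proves the lower bounds on the alphabet size. Sections~\ref{sec:split} and~\ref{sec:one} give the constructions for $b\ge2$ and $b=1$, and Section~\ref{sec:main} combines the results. Section~\ref{sec:conclusion} lists two open questions.

\section{Problem Statement and Communication Model}
\label{sec:model}

We use the model of~\cite{BKR,HKKR}, specialized to the networks at hand. An \textbf{alphabet} is a finite set $\mA$ of size $q\ge2$, where $q$ need not be a prime power. The Hamming distance is denoted by $\dH$, and $\log$ is the natural logarithm. Unless stated otherwise, $a\ge2$ and $b,s\ge1$ are integers, and $n=s+b$.

\begin{definition}
The network $\fS_{a,b,s}$ has a source $S$, two intermediate nodes $V_1,V_2$, and a terminal $T$. There are $a$ edges from $S$ to $V_1$, $a$ edges from $V_1$ to $T$, $n$ edges from $S$ to $V_2$, and $s$ edges from $V_2$ to $T$. Each edge carries one symbol of $\mA$. The adversary may change the symbol on at most one edge of the set $\mU_S$ of edges leaving $S$.
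\end{definition}

A \textbf{network code} consists of a function $\mA^a\to\mA^a$ at $V_1$ and a function $f\colon\mA^n\to\mA^s$ at $V_2$. The terminal could apply the first function itself, so we always take it to be the identity.

\begin{definition}
An \textbf{outer code} $\mC\subseteq\mA^a\times\mA^n$ is \textbf{unambiguous} for $f$ if the sets
\[
\Omega(u,x)=\{(u',f(x)) : \dH(u,u')\le1\}\cup\{(u,f(y)) : \dH(x,y)\le1\},\qquad (u,x)\in\mC,
\]
are pairwise disjoint. The (\textbf{one-shot}) \textbf{capacity} $\CC_1(\fS_{a,b,s},\mA,\mU_S,1)$ is the maximum of $\log_q|\mC|$ over all such pairs $(\mC,f)$.
\end{definition}

\begin{theorem}[Generalized Network Singleton Bound; see~\cite{RK,HKKR}]
We have \[\CC_1(\fS_{a,b,s},\mA,\mU_S,1)\le a+s-2.\]
\end{theorem}

\begin{definition}
If equality holds, we say that $\fS_{a,b,s}$ \textbf{attains the bound} over $q$ symbols. The least such $q$ is denoted by $\qmin(a,b,s)$.
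\end{definition}

\begin{proposition}[{see \cite[Proposition 4.3]{HKKR}}]
\label{prop:mds}
If $q\ge a+s-1$ is a prime power, then $\fS_{a,b,s}$ attains the bound over $q$ symbols.
\end{proposition}

In the other direction, an unambiguous code has minimum distance at least $3$. If the bound is attained, sphere packing therefore gives
\begin{equation}\label{eq:hamming}
1+(a+n)(q-1)\le q^{b+2}.
\end{equation}
Any improvement of Proposition~\ref{prop:mds} needs a nonlinear function at $V_2$.

\begin{proposition}
\label{prop:linear}
Let $\mA=\F_q$. If the bound is attained with an $\F_q$-linear function $f$ and an arbitrary outer code, then $q\ge a+s-1$.
\end{proposition}
\begin{proof}
Codewords $(u,x)$ with the same value $f(x)$ have first parts at pairwise distance at least $3$, so there are at most $q^{a-2}$ of them. Hence $f$ is surjective. After a change of basis at $T$, it maps some $s$ unit vectors to the unit vectors of $\F_q^s$. Then every set $\Omega(u,x)$ contains a Hamming ball of radius $1$ in $\F_q^{a+s}$. Thus $1+(a+s)(q-1)\le q^2$.
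\end{proof}

\begin{remark}
We exclude $a=1$ because the question then reduces to a classical one. The Singleton Bound reads $s$ in that case. If $(u,x)$ is a codeword, no other codeword may lead $V_2$ to output $f(x)$; compare \cite[Lemma~11]{Kurz}. With $q^s$ codewords, the output of $V_2$ alone must therefore identify the codeword. This is possible exactly when there is a code of length $s+b$, size $q^s$ and minimum distance at least $3$, and hence never for $b=1$.
\end{remark}

\section{Lower Bounds on the Alphabet Size}
\label{sec:converse}

Throughout this section we assume that $\fS_{a,b,s}$ attains the bound over $q$ symbols, and we bound $n$ in terms of $q$. As in \cite[Section~3]{Kurz}, we consider the set of codewords that are compatible with a given output of $V_2$.

\begin{lemma}
\label{lem:structure}
There are a set $X\subseteq\mA^n$ of size $q^s$ and a partition of $\mA^n$ into sets $Y_c$, $c\in\mA^s$, such that each set
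\[
N_c=\{x\in X : \dH(x,y)\le1 \text{ for some } y\in Y_c\}
\]
has at most $q^2$ elements.
\end{lemma}
\begin{proof}
Let $\mC$ be unambiguous for $f$ with $|\mC|=q^{a+s-2}$, and put $Y_c=f^{-1}(c)$. Choose $q^s$ codewords $(u,x)$ that agree in $u_3,\dots,u_a$. Since $\mC$ has minimum distance at least $3$, their second parts are distinct. Let $X$ be the set of these second parts. If $(u,x)$ is a chosen codeword with $x\in N_c$, then $(u,c)\in\Omega(u,x)$. Distinct elements of $N_c$ thus have distinct pairs $(u_1,u_2)$.
\end{proof}

\begin{notation}
A \textbf{line} is a set of $q$ words of $\mA^n$ that agree outside one coordinate. For a line $\ell$, let $j_\ell=|X\cap\ell|$ and $k_{\ell,c}=|Y_c\cap\ell|$.
\end{notation}

If $\ell$ meets $Y_c$, then $X\cap\ell\subseteq N_c$. Applying this to the $n$ lines through a word $x\in X$ gives
\begin{equation}\label{eq:ball}
\sum_{\ell\ni x}(j_\ell-1)\le q^2 .
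\end{equation}
Our main tool is the following form of Han's inequality~\cite{Han}.

\begin{lemma}
\label{lem:han}
Let $\mu\colon\mA^n\to\{0\}\cup[1,\infty)$ have total mass at most $m$, where $m\ge1$, and write $\mu(\ell)=\sum_{z\in\ell}\mu(z)$. Then
\[
\sum_\ell\ \sum_{z\in\ell,\ \mu(z)>0}\mu(z)\log\frac{\mu(\ell)}{\mu(z)}\le m\log m .
\]
\end{lemma}
\begin{proof}
We may assume that the total mass equals $m$. Let $Z$ have distribution $\mu/m$. The left-hand side is $m\sum_i H(Z_i\mid Z_j,\,j\ne i)$, where $H$ is the entropy. By the chain rule this is at most $mH(Z)$, and $Z$ takes at most $m$ values.
\end{proof}

We treat the cases $b=1$, $b\in\{2,3\}$ and $b\ge4$ with three separate lemmas.

\begin{lemma}
\label{lem:b1}
Let $b=1$ and $1<\kappa\le q$. Then
\[
n\Big(1-\frac1q\Big)\le(2\kappa+\sqrt2)\,q+\sqrt{(q^2+n)\frac{\log q}{\log\kappa}} .
\]
\end{lemma}
\begin{proof}
Put $\kappa_c=\kappa\max\{1,|Y_c|/q\}$. Since $\sum_c|Y_c|=q^{s+1}$, we have $\sum_c\kappa_c\le2\kappa q^s$. There are $q^sn(q-1)$ pairs $(x,y)\in X\times\mA^n$ with $\dH(x,y)=1$. Such a pair lies on a unique line $\ell$, and $y$ lies in a unique $Y_c$. Call the pair \textit{light} if $k_{\ell,c}\le\kappa_c$, and \textit{heavy} otherwise.

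Fix $c$. For $x\in N_c$, let $d_x$ be the number of light pairs $(x,y)$ with $y\in Y_c$, and let $e_c=\sum_x d_x$. The sum $\sum_x d_x^2$ counts triples $(x,y,y')$ formed by two such pairs. At most $\kappa_ce_c$ of these triples lie on one line. In every other triple $\dH(y,y')=2$, and $x$ is one of the two common neighbors of $y$ and $y'$. By the Cauchy--Schwarz inequality,
\[
e_c^2\le|N_c|\sum_x d_x^2\le q^2\big(\kappa_ce_c+2|Y_c|^2\big).
\]
Hence $e_c\le q^2\kappa_c+\sqrt2\,q|Y_c|$. Summing over $c$, there are at most $(2\kappa+\sqrt2)q^{s+2}$ light pairs.

Lemma~\ref{lem:han} for the indicator function of a nonempty $Y_c$ gives $\sum_\ell k_{\ell,c}\log k_{\ell,c}\le|Y_c|\log|Y_c|$. Since $\kappa\le q$, the definition of $\kappa_c$ implies $\log|Y_c|/\log\kappa_c\le\log q/\log\kappa$. Therefore
\[
\sum_{\ell,c\,:\,k_{\ell,c}>\kappa_c}k_{\ell,c}\le q^{s+1}\frac{\log q}{\log\kappa}.
\]
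Moreover, by~\eqref{eq:ball},
\[
\sum_{\ell,c}k_{\ell,c}\,j_\ell^2=q\sum_\ell j_\ell^2=q\sum_{x\in X}\sum_{\ell\ni x}j_\ell\le q^{s+1}(q^2+n).
\]
The number of heavy pairs is at most the sum of $k_{\ell,c}\,j_\ell$ over all $\ell,c$ with $k_{\ell,c}>\kappa_c$. By Cauchy--Schwarz and the last two displays, it is at most $q^{s+1}\sqrt{(q^2+n)\log q/\log\kappa}$. Add the two counts and divide by $q^{s+1}$.
\end{proof}

\begin{lemma}
\label{lem:b23}
Let $\lambda\ge3$ and $1+2q^2/n\le L\le q/2$. Then
\[
n\le8L\,(\lambda q+q^{b-1})\,\frac{\log(2\lambda q^2)}{\log(\lambda L)} .
\]
\end{lemma}
\begin{proof}
Fix $c$ and put $\lambda_c=\lambda+|Y_c|/q^2$. Let $\mu$ be equal to $\lambda_c$ on $N_c$, to $1$ on $Y_c\setminus X$, and to $0$ elsewhere. Its total mass is at most $2\lambda_cq^2$, and $\mu(\ell)\ge\lambda_cj_\ell$ whenever $\ell$ meets $Y_c$. All terms in Lemma~\ref{lem:han} are nonnegative. Keeping those with $z\in Y_c\setminus X$ and $j_\ell\ge1$, we get
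\[
\sum_{\ell\,:\,j_\ell\ge1}|\ell\cap(Y_c\setminus X)|\,\frac{\log(\lambda_cj_\ell)}{\log(2\lambda_cq^2)}\le2\lambda_cq^2 .
\]
Since $j_\ell\le2q^2$, the fraction can only decrease if we replace $\lambda_c$ by $\lambda$ in it. Doing so and summing over $c$ yields
\[
\sum_{x\in X}\sum_{\ell\ni x}(q-j_\ell)\frac{\log(\lambda j_\ell)}{j_\ell}
=\sum_{\ell\,:\,j_\ell\ge1}(q-j_\ell)\log(\lambda j_\ell)\le2q^s(\lambda q^2+q^b)\log(2\lambda q^2).
\]
By~\eqref{eq:ball}, at least $n/2$ of the lines through each $x\in X$ have $j_\ell\le L$. The function $j\mapsto\log(\lambda j)/j$ decreases for $j\ge1$. The left-hand side is thus at least $q^s\cdot\frac n2\cdot\frac q2\cdot\log(\lambda L)/L$.
\end{proof}

The third lemma counts pairs at distance $2$, in the spirit of \cite[Lemma~16]{Kurz}.

\begin{lemma}
\label{lem:b4}
We have $n(q-1)\le q^b+q^4+q^3$.
\end{lemma}
\begin{proof}
Let $d_y$ be the number of words of $X$ within distance $1$ of $y\in\mA^n$. Then
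\[
q^sn(q-1)\le\sum_yd_y\le q^n+\sum_y\binom{d_y}{2}.
\]
By~\eqref{eq:ball}, at most $q^{s+2}$ unordered pairs in $X$ are at distance $1$, and each contributes $q$ to the last sum. A pair at distance $2$ contributes $2$ and is contained in some $N_c$, so there are at most $q^{s+4}/2$ such pairs. No other pair contributes.
\end{proof}

\begin{theorem}
\label{thm:converse}
Let $a\ge2$, and suppose that $\fS_{a,b,s}$ attains the bound over $q\ge36$ symbols. Then
\[
s+b\le
\begin{cases}
(\sqrt2+o(1))\,q\sqrt{\log q/\log\log q} & \text{if } b=1,\\
384\,q^{3/2} & \text{if } b=2,\\
144\,q^2 & \text{if } b=3,\\
(q^b+q^4+q^3)/(q-1) & \text{if } b\ge4,
\end{cases}
\]
where $o(1)$ depends only on $q$ and tends to $0$ as $q\to\infty$.
\end{theorem}
\begin{proof}
For $b=1$, use Lemma~\ref{lem:b1} with $\kappa=\sqrt{\log q}/\log\log q$. Then $\log\kappa\sim\frac12\log\log q$ and $\kappa=o(\sqrt{\log q/\log\kappa})$. The lemma first gives $n=o(q^2)$, and then the claim.

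For $b=2$ we may assume $n\ge q^{3/2}$, and we use Lemma~\ref{lem:b23} with $\lambda=3$ and $L=3\sqrt q$. The ratio of logarithms is at most $4$. For $b=3$ we may assume $n\ge q^2$, and we take $\lambda=q$ and $L=3$. The ratio is then at most $3$. The case $b\ge4$ is Lemma~\ref{lem:b4}.
\end{proof}

\section{Networks with at Least Two Extra Edges}
\label{sec:split}

In this section each symbol is split into two parts, one corrected by $V_2$ and the other by $T$. Suppose that $\mA\subseteq\mA'\times\mA''$. For $x\in\mA^s$, let $x'\in(\mA')^s$ and $x''\in(\mA'')^s$ be its two projections.

\begin{lemma}
\label{lem:split}
The network $\fS_{a,b,s}$ attains the bound over $\mA$ if there exist
\begin{enumerate}
\item a map $\pi\colon(\mA')^s\to\mA^b$ whose graph has minimum distance at least $3$, and
\item a code $\mD\subseteq\mA^a\times(\mA'')^s$ of minimum distance at least $3$ in which every element of $(\mA'')^s$ is the second part of exactly $q^{a-2}$ words.
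\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mC=\{(u,x,\pi(x')) : x\in\mA^s,\ (u,x'')\in\mD\}$, which has $q^{a+s-2}$ elements. By the first condition, $V_2$ can recover $x'$. If one of its first $s$ inputs has a wrong $\mA'$-part, it replaces that input by any symbol with the correct $\mA'$-part. It outputs the resulting word $y\in\mA^s$. Then $y'=x'$, and $y$ differs from $x$ at most in the attacked position. The terminal thus knows $x'$ and a word within distance $1$ of $(u,x'')$, which it decodes in $\mD$.
\end{proof}

Both ingredients come from the classical construction of mixed codes from disjoint subgroups~\cite{HS}. Let $F$ be a finite field, identified with a subset of $\mA$, and let $g_1,\dots,g_t$ be pairwise independent vectors spanning $F^d$. Let $U_1,\dots,U_s$ be additive subgroups of $F^d$ of equal size, such that any two of $U_1,\dots,U_s,Fg_1,\dots,Fg_t$ meet only in $0$. Then
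\begin{equation}\label{eq:mixed}
\Big\{(u,z)\in F^t\times\prod_{i=1}^sU_i \ :\ \sum_ju_jg_j=\sum_iz_i\Big\}
\end{equation}
has minimum distance at least $3$, and every $z$ occurs in exactly $|F|^{t-d}$ words. The choice $t=d=b$ gives the first ingredient, with $|\mA'|=|U_i|$. The choice $t=a$, $d=2$ gives the second, with $|\mA''|=|U_i|$, provided that $a=2$ or $|F|=q$.

\begin{theorem}
\label{thm:split}
Let $2\le a\le q$. The network $\fS_{a,b,s}$ attains the bound over $q$ symbols in each of the following cases.
\begin{enumerate}
\item $b=2$, $q$ is the square of a prime power, and $s\le(\sqrt q+1)(q+1-a)$.
\item $b\ge3$, $q$ is a prime power, and $s+b\le(q^b-1)/(q-1)$.
\item $q\ge4$, either $a=2$ or $q$ is a power of $2$, and
\[
s\le\begin{cases} q^{3/2}/6-aq & \text{if } b=2,\\ q^{b-1}/2^b-bq & \text{if } b\ge3.\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:split} to codes of the form~\eqref{eq:mixed}.
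\begin{enumerate}
\item Let $q=r^2$, $F=\F_q$ and $|\mA'|=|\mA''|=r$. Each of the $q+1$ one-dimensional subspaces of $F^2$ contains $r+1$ one-dimensional $\F_r$-subspaces. So $(r+1)(q+1-t)$ of the latter are available as subgroups $U_i$. Use $t=2$ and $t=a$.

\item Let $F=\F_q$, $|\mA'|=q$ and $|\mA''|=1$. The two ingredients are a shortened Hamming code and an $[a,a-2,3]$ MDS code, which is a single word if $a=2$.

\item Let $2^m\le q<2^{m+1}$ and $F=\F_{2^m}$. We use the standard construction of partial spreads; see~\cite{Beu}. For $k\le dm/2$, let $W$ be a $k$-dimensional $\F_2$-subspace of $\F_{2^{dm-k}}$, and identify the group $F^d$ with $W\times\F_{2^{dm-k}}$. The $2^{dm-k}$ subgroups $\{(v,\beta v):v\in W\}$, $\beta\in\F_{2^{dm-k}}$, pairwise meet only in $0$. Hence at most $tq$ of them meet some $Fg_j$ nontrivially, and at least $2^{dm-k}-tq$ are available.

For $b=2$, take $k=\lceil(m+1)/2\rceil$ and $|\mA'|=|\mA''|=2^k$. Then $2^{2m-k}\ge q^{3/2}/6$. For $b\ge3$, take $k=m+1$, $|\mA'|=2^k$ and $|\mA''|=1$. Then $2^{bm-k}\ge q^{b-1}/2^b$, and the second ingredient is as in Part~2. \qedhere
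\end{enumerate}
\end{proof}

\begin{example}
Proposition~\ref{prop:mds} covers $s\le q+1-a$, and Part~1 multiplies this range by $\sqrt q+1$. For instance, $\CC_1(\fS_{3,2,6},\F_4,\mU_S,1)=7$, whereas a linear network code needs a field with at least $8$ elements to reach this rate.
\end{example}

\section{Networks with One Extra Edge}
\label{sec:one}

For $b=1$, the first condition of Lemma~\ref{lem:split} forces $|\mA'|=1$, so a different method is needed. We outline it first. The $s$ message edges are grouped into short blocks. The extra edge carries a check that reads a small part of each symbol, which takes $\nu$ values. If an error changes this part, then $V_2$ learns its block, as in an error-locating code~\cite{WE}, and raises an alarm. About $sq/\nu$ errors go unnoticed, and the two redundant symbols passing through $V_1$ can tell them apart for $s$ up to order $\nu q$.

To report an alarm, $V_2$ must discard somewhat more than one symbol of the message. It takes a small piece from each symbol of the block. One component is left intact and locates the error, as in the decoding of interleaved codes~\cite{SSB}. The piece taken from the corrupted symbol then costs no redundancy. Finally, alarms reuse ordinary outputs of $V_2$, an idea that appears for the Mirrored Diamond Network in~\cite{BR}. Here the terminal recognizes an alarm by a flag that disagrees with the one sent through $V_1$.

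\subsection{Parameters}

Fix $a\ge2$ and put $\eps=1/(200a^2)$. Let $q_*$ be an integer. All statements in this section assume that $q_*$ is large enough in terms of $a$. Set
\[
D=\Big\lfloor\frac{\log q_*}{4\log\log q_*}\Big\rfloor,\qquad \nu=3\big\lfloor\sqrt D/3\big\rfloor,\qquad \xi=(\eps\nu q_*)^{1/D}.
\]
Then $\nu^2\le D$ and $\xi\ge(\log q_*)^4\ge D^4$. The interval $[2^{-1/D}\xi,\xi]$ has length at least $\xi/(2D)\ge\xi^{3/4}/2$. By~\cite{BHP}, the interval $[\xi-\xi^{0.525},\xi]$ contains a prime for all large $\xi$. So there is a prime $p\ge D^4/2$ with $\eps\nu q_*/2\le p^D\le\eps\nu q_*$.

Put $Q=p^{D-1}$. By Bertrand's postulate there is a prime $r$ with $q_*/2\le rQ\le q_*$. Define
\[
q=\begin{cases}q_* & \text{if } a=2,\\ rQ & \text{if } a\ge3,\end{cases}\qquad R=\lceil q/Q\rceil,\qquad w=\lceil R/\nu\rceil .
\]
These choices give $r\le R\le2r$ and $\eps\nu r/2\le p\le2\eps\nu r$. Since $\nu\to\infty$, we obtain
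\begin{equation}\label{eq:par}
\tfrac12\eps\nu q\le p^D\le2\eps\nu q,\qquad p\le2\eps\nu r,\qquad D^3\le r\le R\le p,\qquad w\le3r/\nu .
\end{equation}

\begin{notation}
Let $K=\F_{p^D}$ and write $K=\F_p\oplus E$, where $E$ is an $\F_p$-subspace of size $Q$. For $z\in K$ we write $z=z^\circ+\bar z$ with $z^\circ\in\{0,\dots,p-1\}$ and $\bar z\in E$. As alphabet we take any set $\mA$ of size $q$ with
\[
\{z\in K: z^\circ<R-1\}\subseteq\mA\subseteq\{z\in K:z^\circ<R\}.
\]
For $z\in\mA$ we write $z^\circ=\sigma(z)+\nu\rho(z)$, with integers $0\le\sigma(z)<\nu$ and $0\le\rho(z)<w$. Finally, $G$ denotes the additive group $\Z_{2w}\times E\times K$.
\end{notation}

\subsection{The Outer Code}

The edges through $V_1$ will carry a flag $\phi\in\Z_3$ and a label $\tau\in G$, in addition to $a-2$ symbols of information.

\begin{lemma}
\label{lem:interface}
There are a set $\Lambda\subseteq G$ with $|\Lambda|\le2q$ and pairwise disjoint codes $\mD_{\phi,\tau}\subseteq\mA^a$, for $\phi\in\Z_3$ and $\tau\in G$, with the following properties.
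\begin{enumerate}
\item Each $\mD_{\phi,\tau}$ has size $q^{a-2}$ and minimum distance at least $3$.
\item If a word of $\mD_{\phi,\tau}$ is within distance $1$ of a word of $\mD_{\phi',\tau'}$, then $\phi=\phi'$ and $\tau-\tau'\in\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify the group $\mA_0=\F_r\times E$ with a subset of $\mA$. It is all of $\mA$ if $a\ge3$. Let $h=\lfloor r/(3a)\rfloor$, so that $h\ge r/(4a)$. Given $\phi\in\{0,1,2\}$ and $\tau=(t,e,z)$ with $0\le t<2w$, write $z^\circ=z_0+hz_1$ with $0\le z_0<h$, and put $v=t+2wz_1$. By~\eqref{eq:par},
\[
0\le v<2w\lceil p/h\rceil\le\frac{6r}{\nu}(8a\eps\nu+1)\le\frac{r}{4a}\le h .
\]
Let $\mD_{\phi,\tau}$ consist of all $(u_0,\dots,u_{a-1})\in\mA_0^a$ with
\[
\sum_iu_i=-(z_0,\bar z),\qquad \sum_i i\,u_i=(v+ah\phi,\ e).
\]
The right-hand sides determine $\phi$ and $\tau$, so the codes are disjoint. The first property holds because the primes $r$ and $p$ exceed $a$.

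For each $j\in\{0,\dots,a-1\}$, the element
\[
\sum_i(i-j)u_i=(v+jz_0+ah\phi,\ e+j\bar z)
\]
does not involve $u_j$. Since $0\le v+jz_0<ah$ and $3ah\le r$, it determines $\phi$ and the integer $v+jz_0$. If words of $\mD_{\phi,\tau}$ and $\mD_{\phi',\tau'}$ agree outside position $j$, we therefore have
\[
\phi=\phi',\qquad v-v'=-j(z_0-z_0'),\qquad e-e'=-j(\bar z-\bar z').
\]
There are at most $a\cdot2h\cdot Q$ choices for $j$, $z_0-z_0'$ and $\bar z-\bar z'$. Each determines $e-e'$ and $v-v'$. As $|t-t'|<2w$, the value of $v-v'$ leaves at most two choices for $(t-t',z_1-z_1')$. Hence $\tau-\tau'$ lies in a fixed set $\Lambda$ of size at most $4ahQ\le2q$.
\end{proof}

For $\beta\in K$, an integer $k$ with $|k|<w$, and $e\in E$ with $(k,e)\ne(0,0)$, define
\[
\Delta(\beta,k,e)=\big(k,\ e,\ \beta(\nu k+e)\big)\in G .
\]
Since $|\nu k|<R\le p$, the element $\nu k+e$ of $K$ is nonzero. So the map $\Delta$ is injective.

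\begin{lemma}
\label{lem:beta}
Let $s\le\eps\nu q/3$. There are distinct $\beta_1,\dots,\beta_s\in K\setminus E$ and a partition of $\{1,\dots,s\}$ into at most $2p^D/D$ \textbf{blocks} such that:
\begin{enumerate}
\item no element $\Delta(\beta_i,k,e)$ lies in $\Lambda$;
\item $\beta_i-\beta_j\in\F_p$ whenever $i$ and $j$ are in the same block;
\item every block has at most $D$ elements, and at most one block is a singleton.
\end{enumerate}
\end{lemma}
\begin{proof}
Partition $K$ into cells according to the values of $\bar\beta$ and $\lfloor\beta^\circ/D\rfloor$. The number of cells is
\begin{equation}\label{eq:cells}
Q\lceil p/D\rceil\le2p^D/D\le q/(4\nu).
\end{equation}
Delete the elements of $E$, and every $\beta$ for which some $\Delta(\beta,k,e)$ lies in $\Lambda$. Since $\Delta$ is injective, this removes at most $Q+2q$ elements. Then delete every element that is now alone in its cell. At least $p^D-4q\ge\eps\nu q/3$ elements remain. List them cell by cell and take the first $s$. The cells induce the required blocks.
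\end{proof}

From now on, fix $s\le\eps\nu q/3$ and the data of Lemma~\ref{lem:beta}. Choose a prime $\Pi$ with $q/(4\nu)\le\Pi\le q/(2\nu)$, and note that $\Pi>\nu$. By~\eqref{eq:cells}, we can assign distinct elements $P_I\in\F_\Pi$ to the blocks $I$. We identify $\Z_{2\nu}\times\F_\Pi$ with a subset of $\mA$. For a \textbf{message} $x\in\mA^s$, define
\begin{align*}
\pi(x)&=\Big(\sum_i\sigma(x_i),\ \sum_IP_I\sum_{i\in I}\sigma(x_i)\Big)\in\Z_{2\nu}\times\F_\Pi,\\
\phi(x)&=\sum_i\sigma(x_i)\in\Z_3,\\
\tau(x)&=\Big(\sum_i\rho(x_i),\ \sum_i\bar x_i,\ \sum_i\beta_ix_i\Big)\in G .
\end{align*}
The outer code is
\[
\mC=\{(u,x,\pi(x)) : x\in\mA^s,\ u\in\mD_{\phi(x),\tau(x)}\}.
\]
It has exactly $q^{a+s-2}$ elements.

\subsection{The Network Code}

Let $(y,y_0)\in\mA^s\times\mA$ be an input of $V_2$. We call it an \textbf{alarm} of \textbf{type} $(\alpha,I)$ if
\[
y_0=\pi(y)+(\alpha,P_I\alpha),
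\]
where $\alpha$ is an integer with $0<|\alpha|<\nu$ and $I$ is a block. The type of an alarm is unique. All other inputs are \textbf{quiet}. We call $x$ a \textbf{candidate} for $(y,y_0)$ if $(x,\pi(x))$ is within distance $1$ of $(y,y_0)$. By the definition of $\pi$, a candidate $x$ either equals $y$, or differs from $y$ in exactly one position $i$, where
\begin{equation}\label{eq:cand}
\begin{cases}
\sigma(x_i)=\sigma(y_i) & \text{if the input is quiet},\\
i\in I \text{ and } \sigma(x_i)=\sigma(y_i)+\alpha & \text{if it is an alarm of type } (\alpha,I).
\end{cases}
\end{equation}

Next we choose the pieces that $V_2$ discards. Consider a block $I$ with $|I|\ge2$, and fix $i_0\in I$. Since $\dim E=D-1\ge|I|-1$, we can write $E=\bigoplus_{i\in I\setminus\{i_0\}}H_i$ with nonzero $\F_p$-subspaces $H_i$. Let $H_{i_0}$ be spanned by a vector that has a nonzero component in each of them. Then $\prod_{i\in I}|H_i|=p^D$, and
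\begin{equation}\label{eq:direct}
\text{for every } i\in I, \text{ the sum of the spaces } H_m,\ m\in I\setminus\{i\}, \text{ is direct.}
\end{equation}
For a singleton block $\{i\}$ we put $H_i=E$, and~\eqref{eq:direct} holds trivially.

Two alarms $(y,y_0)$ and $(y',y_0')$ are \textbf{equivalent} if they have the same type $(\alpha,I)$, if $y_m=y'_m$ for $m\in\{1,\dots,s\}\setminus I$, and if $y_m-y'_m\in H_m$ for $m\in I$. In that case $y_m^\circ=(y'_m)^\circ$ for $1\le m\le s$, and in particular $\phi(y)=\phi(y')$.

\begin{lemma}
\label{lem:names}
One can assign distinct words $c\in\mA^s$ to the equivalence classes of alarms so that $\phi(c)\ne\phi(x)$ whenever $x$ is a candidate for an alarm in the class to which $c$ is assigned.
\end{lemma}
\begin{proof}
The alphabet meets at most $RQ/|H_m|$ cosets of $H_m$. Moreover, $(RQ/q)^D\le(R/(R-1))^D\le2$. The number of classes of type $(\alpha,I)$ is therefore at most $2q^s/\prod_{m\in I}|H_m|$. This equals $2q^s/p^D$ if $|I|\ge2$, and $2q^s/Q$ if $|I|=1$. The total number of classes is thus at most
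\[
2\nu\Big(\frac{2p^D}{D}\cdot\frac{2q^s}{p^D}+\frac{2q^s}{Q}\Big)=\Big(\frac{8\nu}{D}+\frac{4\nu}{Q}\Big)q^s\le\frac{q^s}{4}.
\]
Since $3$ divides $\nu$, we have $\sigma(z)\equiv z^\circ\pmod 3$. Each residue is taken by at least $\lfloor(R-1)/3\rfloor Q\ge q/4$ symbols, so each value of $\phi$ is taken by at least $q^s/4$ words. By~\eqref{eq:cand}, the candidates for a class have flags in $\{\phi(y),\phi(y)+\alpha\}$, which misses some element of $\Z_3$. The words can now be chosen one at a time.
\end{proof}

We define $f(y,y_0)=y$ for quiet inputs. For an alarm, $f(y,y_0)$ is the word assigned to its class. The next lemma shows that the discarded information can be recovered from the label.

\begin{lemma}
\label{lem:inj}
Let $x$ and $x'$ be candidates for equivalent alarms $(y,y_0)$ and $(y',y_0')$, respectively. If $\tau(x)=\tau(x')$, then $x=x'$.
\end{lemma}
\begin{proof}
Let $(\alpha,I)$ be the type. Choose $i,j\in I$ such that $x$ agrees with $y$ outside $i$, and $x'$ agrees with $y'$ outside $j$. If $x=y$ and $x'=y'$, choose $i=j$. Put
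\[
\alpha_1=\sigma(x_i)-\sigma(y_i),\qquad \alpha_2=\sigma(x'_j)-\sigma(y'_j),\qquad d_m=x_m-x'_m\in K .
\]
By~\eqref{eq:cand}, we have $\alpha_1=0$ if $x=y$ and $\alpha_1=\alpha$ otherwise, and likewise for $\alpha_2$. Also $d_m=0$ for $m\notin I$.

The first component of $\tau$ shows that $\rho(x_i)-\rho(y_i)$ and $\rho(x'_j)-\rho(y'_j)$ are congruent modulo $2w$. Both have absolute value less than $w$, so they equal the same integer $k$. Together with the second component of $\tau$, this gives $\sum_md_m=\alpha_1-\alpha_2$ in $K$. The third component gives $\sum_m\beta_md_m=0$. Hence
\begin{equation}\label{eq:key}
\sum_{m\in I\setminus\{i\}}(\beta_m-\beta_i)\,d_m=-\beta_i(\alpha_1-\alpha_2),
\end{equation}
where all coefficients $\beta_m-\beta_i$ are nonzero elements of $\F_p$.

Suppose that $\alpha_1\ne\alpha_2$. By symmetry we may assume $\alpha_1=\alpha$ and $x'=y'$. Then $d_m\in E$ for all $m\ne i$, so~\eqref{eq:key} gives $\alpha\beta_i\in E$. This contradicts $\beta_i\notin E$. Thus $\alpha_1=\alpha_2$, and the right-hand side of~\eqref{eq:key} vanishes.

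Suppose next that $i\ne j$. Then $\alpha_1=\alpha_2=\alpha$, and the $\F_p$-component of the left-hand side of~\eqref{eq:key} is $-(\beta_j-\beta_i)(\alpha+\nu k)$. The integer $\alpha+\nu k=(x'_j)^\circ-(y'_j)^\circ$ is not divisible by $\nu$ and has absolute value less than $p$. So this component is nonzero, a contradiction.

Therefore $i=j$, and $d_m=y_m-y'_m\in H_m$ for all $m\in I\setminus\{i\}$. By~\eqref{eq:direct} and~\eqref{eq:key}, all these $d_m$ vanish. Finally, $d_i=\sum_md_m=0$.
\end{proof}

\begin{theorem}
\label{thm:one}
For every $a\ge2$ there is a constant $\gamma_a>0$ with the following property. For every sufficiently large integer $q_*$ there is an integer $q\in[q_*/2,q_*]$, equal to $q_*$ if $a=2$, such that $\fS_{a,1,s}$ attains the bound over $q$ symbols for all
\[
s\le\gamma_a\,q_*\sqrt{\frac{\log q_*}{\log\log q_*}} .
\]
\end{theorem}
\begin{proof}
Since $\nu\sim\frac12\sqrt{\log q_*/\log\log q_*}$, a suitable $\gamma_a$ ensures $s\le\eps\nu q/3$. It remains to show that $\mC$ is unambiguous for $f$. Suppose that $(u,x,\pi(x))$ is sent, that $V_2$ receives $(y,y_0)$, and that $T$ receives $(u',c)$. By~\eqref{eq:cand} and Lemma~\ref{lem:names}, the input of $V_2$ is quiet if and only if $\phi(c)=\phi(x)$. If it is quiet and $c\ne x$, then $c=y$ differs from $x$ in one position $i$, and
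\begin{equation}\label{eq:quiet}
\tau(x)-\tau(c)=\Delta(\beta_i,k,e)\notin\Lambda,\qquad x_i-c_i=\nu k+e,
\end{equation}
where $k=\rho(x_i)-\rho(c_i)$ and $e=\bar x_i-\bar c_i$. The terminal distinguishes two cases.
\begin{enumerate}
\item The word $u'$ is within distance $1$ of $\mD_{\phi(c),\tau(c)}$. We claim that $x=c$. This is clear if no edge entering $V_2$ was attacked. Otherwise $u'=u$, and Lemma~\ref{lem:interface} gives $\phi(x)=\phi(c)$ and $\tau(x)-\tau(c)\in\Lambda$. So the input is quiet, and $x=c$ by~\eqref{eq:quiet}. The terminal recovers $u$ by decoding $u'$ in $\mD_{\phi(c),\tau(c)}$.

\item The word $u'$ is not within distance $1$ of $\mD_{\phi(c),\tau(c)}$. Then $c\ne x$, so an edge entering $V_2$ was attacked and $u'=u$. As the codes $\mD_{\phi,\tau}$ are disjoint, $u$ reveals $\phi(x)$ and $\tau(x)$. If $\phi(x)=\phi(c)$, then~\eqref{eq:quiet} and the injectivity of $\Delta$ reveal $i$ and $x_i-c_i$. If $\phi(x)\ne\phi(c)$, then the input is an alarm, $c$ identifies its class, and $\tau(x)$ determines $x$ by Lemma~\ref{lem:inj}. \qedhere
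\end{enumerate}
\end{proof}

\section{The Smallest Alphabet}
\label{sec:main}

The bounds of the last three sections match up to constant factors.

\begin{theorem}
\label{thm:main}
Fix $a\ge2$ and $b\ge1$, and let
\[
\psi_b(s)=
\begin{cases}
s\sqrt{\log\log s/\log s} & \text{if } b=1,\\
s^{2/3} & \text{if } b=2,\\
s^{1/(b-1)} & \text{if } b\ge3.
\end{cases}
\]
The following hold as $s\to\infty$.
\begin{enumerate}
\item $\qmin(a,b,s)=\Theta(\psi_b(s))$, with constants that may depend on $a$ and $b$.
\item If $b\ge5$, then $\qmin(a,b,s)=(1+o(1))\,s^{1/(b-1)}$.
\item There is a constant $C_b$ such that, for all large $s$, the network $\fS_{2,b,s}$ attains the bound over every alphabet of size at least $C_b\,\psi_b(s)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By~\eqref{eq:hamming}, $q=\qmin(a,b,s)$ tends to infinity with $s$, so Theorem~\ref{thm:converse} applies. For $b\ge2$ it gives $q=\Omega(\psi_b(s))$ directly. For $b=1$, either $q\ge s$ or $\log q/\log\log q\le\log s/\log\log s$, and the same conclusion follows. For $b\ge5$ it gives $s\le(1+o(1))q^{b-1}$.

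Conversely, let $C$ be a large enough constant and let $q_*\ge C\psi_b(s)$ be an integer. If $b=1$, then Theorem~\ref{thm:one} applies to $q_*$. If $b\ge2$, then Part~3 of Theorem~\ref{thm:split} applies to the largest power of $2$ not exceeding $q_*$, and to $q_*$ itself when $a=2$. This proves Parts~1 and~3. Finally, by the prime number theorem there is a prime $q=(1+o(1))s^{1/(b-1)}$ with $q^{b-1}\ge s+b$. Part~2 of Theorem~\ref{thm:split} then completes the proof of Part~2.
\end{proof}

\section{Conclusions and Future Research Questions}
\label{sec:conclusion}

For fixed $a\ge2$ and $b\ge1$, we determined the order of the smallest alphabet over which $\fS_{a,b,s}$ attains the Generalized Network Singleton Bound against one error on the source edges. The condition $q\ge a+s-1$ of~\cite{HKKR} is exact for linear network codes, while network decoding lowers the threshold by an unbounded factor for every $b\ge1$. We obtained the leading constant only for $b\ge5$.

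\begin{enumerate}
\item Does $\qmin(a,b,s)/\psi_b(s)$ converge for $1\le b\le4$? For $b=1$, Theorem~\ref{thm:converse} shows that its lower limit is at least $1/\sqrt2$.
\end{enumerate}

For $a\ge3$ and $b\le2$, the constructions rely on the factorization of the alphabet size. This leads to a second question.

\begin{enumerate}\setcounter{enumi}{1}
\item For $a\ge3$ and $b\le2$, is the bound attained over every prime field whose size exceeds a constant multiple of $\psi_b(s)$?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{ACLY} R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung. Network information flow. \textit{IEEE Trans. Inform. Theory}, 46(4):1204--1216, 2000.

\bibitem{BHP} R.~C. Baker, G.~Harman, and J.~Pintz. The difference between consecutive primes, II. \textit{Proc. London Math. Soc.}, 83(3):532--562, 2001.

\bibitem{BKR} A.~Beemer, A.~B. K\i l\i\c{c}, and A.~Ravagnani. Network decoding. \textit{IEEE Trans. Inform. Theory}, 69(6), 2023. arXiv:2205.14655.

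\bibitem{BR} A.~Beemer and A.~Ravagnani. The curious case of the Diamond Network. arXiv:2107.02144, 2021.

\bibitem{Beu} A.~Beutelspacher. Partial spreads in finite projective spaces and partial designs. \textit{Math. Z.}, 145:211--229, 1975.

\bibitem{GY} X.~Guang and R.~W. Yeung. Linear network error correction coding: A revisit. arXiv:2103.08081, 2021.

\bibitem{Han} T.~S. Han. Nonnegative entropy measures of multivariate symmetric correlations. \textit{Information and Control}, 36(2):133--156, 1978.

\bibitem{HS} M.~Herzog and J.~Sch\"onheim. Linear and nonlinear single-error-correcting perfect mixed codes. \textit{Information and Control}, 18(4):364--368, 1971.

\bibitem{HKKR} C.~Hojny, A.~B. K\i l\i\c{c}, S.~Kurz, and A.~Ravagnani. Capacity of non-separable networks with restricted adversaries. arXiv:2603.08246, 2026.

\bibitem{KHEA} S.~Kim, T.~Ho, M.~Effros, and A.~S. Avestimehr. Network error correction with unequal link capacities. \textit{IEEE Trans. Inform. Theory}, 57(2), 2011. arXiv:1011.3870.

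\bibitem{Kurz} S.~Kurz. Capacity of an infinite family of networks related to the diamond network for fixed alphabet sizes. arXiv:2212.00060, 2022.

\bibitem{PR} K.~Prasad and B.~S. Rajan. Network-error correcting codes using small fields. arXiv:1009.3728, 2010.

\bibitem{RK} A.~Ravagnani and F.~R. Kschischang. Adversarial network coding. \textit{IEEE Trans. Inform. Theory}, 65(1):198--219, 2019.

\bibitem{SSB} G.~Schmidt, V.~R. Sidorenko, and M.~Bossert. Collaborative decoding of interleaved Reed--Solomon codes and concatenated code designs. \textit{IEEE Trans. Inform. Theory}, 55(7), 2009. arXiv:cs/0610074.

\bibitem{WE} J.~K. Wolf and B.~Elspas. Error-locating codes---a new concept in error control. \textit{IEEE Trans. Inform. Theory}, 9(2):113--117, 1963.

\end{thebibliography}

\end{document}
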